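# Causal Imputation from Two Contexts: Identification Beyond Linear Span Inclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal imputation in the counterfactual linear SCMs of Ribot, Squires and Uhler (2024). The mean outcomes of these models follow a latent factor model. Methods based on means, such as Synthetic Interventions, must therefore see each action in more contexts than the latent dimension $r$. We show that outcome *distributions* remove this requirement. For generic parameters and every $r$, two fully observed contexts identify all missing means once enough actions have been tested, while one context does not.

We also determine how many actions are enough. With $p$ measured variables and $s+1$ fully observed contexts, the threshold has order $(r/p)^D$, where $D$ is determined by $sp^{D-2}\ll r\ll sp^{D-1}$. The lower bound holds even if the observed distributions are known exactly. For a scalar outcome and two contexts, the threshold is $(1+O(1/r))\binom{2r+1}{r}$. Finally, we give a guarantee for non-generic actions, and a linear-algebraic estimator for interventions with few unknown targets.

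## 1 Introduction

Large experiments are often lopsided. In a drug screen, a few cell types are tested against thousands of drugs, and most cell types are tested against a handful. Predicting the untested pairs is called *causal imputation* (Squires et al., 2022). It raises a basic question of design:

> *In how many contexts must an action be tested before we can predict its outcome in all the others?*

Ribot, Squires and Uhler (2024), henceforth RSU, model a context as information about the initial state of a structural causal model (SCM), and an outcome as a counterfactual. They prove that a linear SCM induces a *latent factor model* with a fixed action effect. This justifies the Synthetic Interventions (SI) estimator under *linear span inclusion*: the factor of the target context must lie in the span of the factors of the contexts where the action was tested.

With $r$ latent variables, span inclusion generically takes $r+1$ contexts. As RSU point out, $r$ can be as large as the whole system. Measuring more variables does not help here. An assay with $p$ readouts reduces the number of drugs needed for a new cell type to about $r/p$, but a new drug still needs $r+1$ cell types.

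The SCM says more than the factor model does. An action applies the same linear map to every cell, so variation *within* a cell type carries information about that map. The difficulty is that neither the maps nor the latent distributions are known. Each action gives a noisy view of an unknown distribution from an unknown direction. We show that sufficiently many views fit together in only one way, so that additional actions can replace contexts.

For example, take $r=20{,}000$ latent variables and $p=1{,}000$ readouts. Means require $20{,}001$ fully screened cell types. By Proposition 8, two cell types screened against $27{,}783$ generic drugs suffice for identification, using cumulants up to order three. Every other cell type then needs $20$ drugs.

**Organization of the paper and contributions.** Section 2 reviews related work and Section 3 defines the model class. Section 4 states the results:

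- Theorem 1 gives matching upper and lower bounds on the number of actions that generic identification requires.
- Theorem 3 gives asymptotically exact thresholds for scalar outcomes.
- Theorem 4 drops genericity of the actions, at the price of more observations in the target context and a small fraction of errors.
- Theorem 5 gives an efficient estimator for sparse interventions with unknown targets.

Complete proofs are in Appendix A.

## 2 Related Work

**Imputation from means.** SI (Agarwal et al., 2020) and its causal variants (Squires et al., 2022; RSU; Jiralerspong et al., 2024) assume span inclusion. So does the recent analysis of synthetic nearest neighbors (Agarwal et al., 2026, Assumption 7). Our notion of generic identification follows algebraic matrix completion (Király et al., 2015).

**Imputation from distributions.** Gunsilius (2023) takes weighted averages of quantile functions. Feitelberg et al. (2024) use Wasserstein nearest neighbors, with entries missing completely at random and a growing number of columns. Rodriguez-Deniz and Blei (2026) factorize exponential-family parameters, and their identification theorem requires the fully observed block to have the rank of the whole matrix. We borrow from Bonhomme and Sauder (2011) the idea of cancelling independent noise by differencing log characteristic functions.

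**Unknown projections and cumulants.** Recovering unknown viewing directions from the consistency of moments is a classical idea in tomography (Goncharov, 1988; Basu and Bresler, 2000). See also Panaretos (2009) and Balanov et al. (2026). In those works the views are rotations followed by a fixed projection. Our views are arbitrary linear maps, each with its own unknown noise, and we ask how their number must grow with the dimension. Leyes Carreno et al. (2024) use cumulants to identify latent linear SCMs with independent noise. Conditioning on a context generally destroys this independence, and we do not use it.

| Result | Information used | Fully observed contexts |
|---|---|---|
| SI with fixed action effects | means | $r+1$ |
| Corollary 2: $p\approx r^\delta$, polynomially many actions | cumulants of bounded order | $2$ |
| Theorem 3(a): $p=1$, $\binom{2r+1}{r}$ actions | cumulants up to order $r+1$ | $2$ |
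| Theorem 3(b): $p=1$, about $r^\alpha$ actions | cumulants up to order $\lfloor\alpha\rfloor$ | $\sim r/\lfloor\alpha\rfloor$ |

## 3 Background and Setup

### 3.1 Counterfactual linear SCMs

Let $Z=BZ+\varepsilon$ be a linear SCM on a DAG with $q$ nodes, of which a set $\mathcal X$ of size $p$ is measured. Context $j$ is an event determined by $Z$. Action $i$ has a set of target nodes $\mathcal A_i$. It changes their rows of $B$, giving a matrix $B_i$, and replaces their noise terms with fresh variables independent of $\varepsilon$.

The outcome $Y_{ij}\in\mathbb R^p$ is obtained by conditioning on context $j$ and then applying action $i$. Solving the structural equations gives

$$
Y_{ij}\overset{d}{=}U_iX_j+\eta_i,\qquad \eta_i\text{ independent of }X_j. \tag{1}
$$

Here $X_j$ has the law of $\varepsilon$ given context $j$, and $\eta_i$ collects the fresh noise. The *loading* $U_i$ consists of the rows $\mathcal X$ of $(I-B_i)^{-1}$, with the columns $\mathcal A_i$ set to zero.

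**Definition (Model class).** The class $\mathcal M_r$ consists of all models (1) with $U_i\in\mathbb R^{p\times r}$, where $X_j\in\mathbb R^r$ and $\eta_i\in\mathbb R^p$ have finite moments of all orders.

The laws of $X_j$ and $\eta_i$ are otherwise arbitrary and unknown. An SCM as above with finite moments belongs to $\mathcal M_q$. We assume $p\le r$ throughout.

### 3.2 Designs and identification

There are $m$ actions. All of them are observed in the *anchor contexts* $0,1,\dots,s$. There is at least one other context. In the other contexts we observe only a set $\mathcal R$ of $\ell=\lceil r/p\rceil<m$ *probe actions*. With fewer probes, we could shift $X_j$ along the common kernel of their loadings without changing any observation.

A model is *identified* if every model in $\mathcal M_r$ with the same laws on the observed pairs has the same mean $\mathbb EY_{ij}$ on all pairs.

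Means alone do not suffice when $s<r$. For $i\notin\mathcal R$, we can add to $U_i$ any matrix that annihilates the $s$ vectors $\mathbb EX_j-\mathbb EX_0$, and compensate in $\mathbb E\eta_i$. No observed mean changes.

### 3.3 Cumulant contrasts

Write $\kappa_d$ for the $d$-th cumulant and fix an order $D$. For $j\in[s]$ and $v\in\mathbb R^r$, define

$$
T_{jd}(v)=\kappa_d(v^\top X_j)-\kappa_d(v^\top X_0),\qquad T=\Big(\sum_{d=1}^D T_{jd}\Big)_{j\in[s]}.
$$

Each $T_{jd}$ is a form of degree $d$, so $T:\mathbb R^r\to\mathbb R^s$ is a polynomial map. Put $V_i=U_i^\top$. Cumulants add over independent summands, so

$$
\kappa_d(y^\top Y_{ij})-\kappa_d(y^\top Y_{i0})=T_{jd}(V_iy). \tag{2}
$$

The anchor contexts thus reveal $T\circ V_1,\dots,T\circ V_m$.

**Definition (Generic identifiability).** A design $(r,p,s,m)$ is *generically identifiable* if there are an order $D$ and a nonzero polynomial in $(T,V_1,\dots,V_m)$ such that every model outside its zero set is identified.

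Only the true model must be generic. Its competitors range over all of $\mathcal M_r$.

Generic loadings arise, for instance, when actions reweight the edges from $r$ latent nodes to the measured nodes. Genericity of $T$ is a condition on the contexts, and it can hold in a Gaussian SCM. Suppose that $X_j$ has a density, and let $O$ be a bounded set of positive probability. Reweight the density by $1+\mathbf 1_Of$, where $f$ is a small polynomial of degree at most $D$ with $\mathbb E[\mathbf 1_Of]=0$. This amounts to a slight random thinning of context $j$. The Gram matrix of the monomials on $O$ is nonsingular, so $f$ gives local coordinates for the moments of orders $1,\dots,D$, and hence for the cumulants. Almost every such thinning of the anchors therefore gives a generic $T$.

## 4 Theoretical Results

Like RSU, we work with population quantities.

**Theorem 1.** *For each $D\ge2$ there is a constant $C=C(D)$ such that the following hold.*

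*(a) If $sp^{D-1}\ge Cr$ and $m\ge C(r/p)^D$, the design is generically identifiable. Moreover, the anchor cumulants of order at most $D$ generically determine all loadings up to one common change of basis of $\mathbb R^r$.*

*(b) If $sp^{D-2}\le r/C$ and $m\le (r/p)^D/C$, the design is not generically identifiable.*

*A design with a single anchor context is never generically identifiable.*

*Proof sketch.* For (a), we degenerate $(T,V)$ until the linearization of (2) splits into small interpolation problems, each of dimension $O((r/p)^D)$. Solving them shows that (2) has finitely many solutions up to a change of basis. One outcome coordinate, held in reserve, then eliminates all wrong solutions.

For (b), the cumulants of order below $D$ give too few equations to determine a loading. Those of order at least $D$ impose no constraints across so few actions. A Hermite construction turns this freedom into two SCMs with exactly the same observed laws. ∎

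**Corollary 2.** *Take two anchor contexts and $p=\lfloor r^\delta\rfloor$, where $0<\delta<1$ and $1/\delta$ is not an integer. The number of actions necessary and sufficient for generic identifiability is*

$$
\Theta\big(r^{(1-\delta)(1+\lceil1/\delta\rceil)}\big).
$$

This is Theorem 1 with $s=1$ and $D=1+\lceil1/\delta\rceil$.

### 4.1 Scalar outcomes

Two contexts suffice even when only one variable is measured. In this case we also obtain the leading constants.

**Theorem 3.** *Let $p=1$.*

*(a) Let $r\ge3$ and $s=1$. The design is generically identifiable if $m\ge\binom{2r+1}{r}$. It is not if $m\le\frac{r}{r+2}\binom{2r+1}{r}$.*

*(b) Let $m=\lfloor r^\alpha\rfloor$ for a fixed non-integer $\alpha>1$. As $r\to\infty$, the least number of anchor contexts that gives generic identifiability is $(1+o(1))\,r/\lfloor\alpha\rfloor$.*

### 4.2 Arbitrary graphs and actions

A sparse graph or a restricted set of targets can make the loadings non-generic. To cover such cases, call a model *separating* if, for every $i$, the only real solution $V$ of $T\circ V=T\circ V_i$ is $V_i$. Separation can replace span inclusion as the identifying assumption.

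**Theorem 4.** *Fix $D\ge2$ and let $C$ be as in Theorem 1. Let $U_1,\dots,U_m$ be any loadings with $s\,(\operatorname{rank}U_i)^{D-1}\ge Cr$ for all $i$.*

*(a) For generic $T$, the model is separating.*

*(b) Let $0<\epsilon,\delta<1/2$. In a context $j$, observe $\operatorname{poly}(r,s)\,\epsilon^{-1}\log(1/\epsilon\delta)$ actions drawn independently and uniformly from $[m]$, where the polynomial depends only on $D$. With probability at least $1-\delta$, every separating model in $\mathcal M_r$ with the observed laws gives the exact value of $\mathbb EY_{ij}$ for all but $\epsilon m$ actions.*

The number of probes does not depend on $m$, and $s=1$ is allowed.

### 4.3 Exploiting sparse interventions

If each action has few targets, some linear combinations of the readouts are unaffected by it. These can be used to construct additional contexts. The idea is related to negative controls (Miao et al., 2018) and to the use of third cumulants as instruments (Geary, 1942).

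Let $\varnothing$ denote no intervention, and put $\Delta_a=U_a-U_\varnothing$. In this subsection $\mathcal R$ may have any size. Let $\mathcal S=\mathcal R\cup\{i\}$. We observe $\mathcal S\cup\{\varnothing\}$ in context $0$ and $\mathcal R\cup\{\varnothing\}$ in context $j$. Define

$$
\theta_a=(\mathbb EY_{aj}-\mathbb EY_{a0})-(\mathbb EY_{\varnothing j}-\mathbb EY_{\varnothing0}).
$$

To find $\mathbb EY_{ij}$ it suffices to find $\theta_i$. We proceed as follows.

1. Compute a basis $(y_b)$ of $K=\bigcap_{a\in\mathcal S}\ker(\operatorname{Cov}Y_{a0}-\operatorname{Cov}Y_{\varnothing0})$.
2. For $a\in\mathcal S$, form the matrix $G_a$ whose column $(b,c)$ is the joint cumulant $\operatorname{cum}(Y_{a0},y_b^\top Y_{a0},y_c^\top Y_{a0})$ minus the same quantity for $\varnothing$.
3. Solve $G_i=\sum_{a\in\mathcal R}\Lambda_aG_a$ for $p\times p$ matrices $\Lambda_a$, and return $\sum_{a\in\mathcal R}\Lambda_a\theta_a$.

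**Theorem 5.** *Consider any linear SCM in which each action of $\mathcal S$ has at most $t$ targets, with $p\ge3t|\mathcal S|$. Suppose that the rows of $\Delta_i$ lie in the span of the rows of the $\Delta_a$, $a\in\mathcal R$. For almost every covariance and third cumulant of $X_0$, the procedure returns $\theta_i$.*

The graph, the targets and the number of latent variables may all be unknown. No span condition is placed on context $j$.

## 5 Discussion

Reducing a counterfactual SCM to a factor model for its means discards information that changes which experiments are needed. Span inclusion across contexts is necessary for methods based on means. Once distributions are used, the number of anchor contexts can be as small as two, and Theorems 1 and 3 give the cost in actions.

**Limitations and Future Work.** Theorems 1, 3 and 4 are identification results. They treat $r$ as known and provide neither an efficient algorithm nor a bound on the number of cells. High-order cumulants are hard to estimate, so the cases $D=2,3$ and Theorem 5 are the most likely to be useful in practice. All results require unit-level outcomes, such as single-cell measurements.

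Theorem 1 does not locate the transitions where $sp^{D-1}$ is within a constant factor of $r$. Some condition on the contexts is also unavoidable. If they are translates of one another, as when a Gaussian SCM is conditioned on exact values of common markers, then $T$ is linear and the contrasts contain only means.

## Appendix A: Proofs

**Notation.** Let $N_d(n)=\binom{n+d-1}{d}$ be the dimension of the space of forms of degree $d$ in $n$ variables.

In A.1–A.3 we work over $\mathbb C$. The map $T:\mathbb C^r\to\mathbb C^s$ ranges over polynomial maps of degree at most $D$ with $T(0)=0$. Put

$$
\Theta(T,V)=(T\circ V_i)_{i\in[m]}.
$$

This map is invariant under the action $g\cdot(T,V)=(T\circ g^{-1},(gV_i)_i)$ of $GL_r$. Call $(T,V)$ *rigid* if its fiber under $\Theta$ is a single orbit.

By Chevalley's theorem, the non-rigid points form a constructible set. To show that this set is not dense, we may therefore choose groups of parameters generically one after another. A proper complex algebraic set meets the real parameter space in a proper real algebraic set.

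### A.1 Two reductions

**Lemma 6.** *Suppose that every solution of $\Theta(T',V')=\Theta(T,V)$ has $V_i'=gV_i$ for all $i$, with one $g\in GL_r$. Suppose also that the stacked probe loadings have rank $r$. Then the model is identified.*

*Proof.* Let $L\subset\mathbb C^{mp}$ be the column space of the stacked $U_i$. By (2), every competitor has the same $L$. In both models, the vector $(\mathbb EY_{ij}-\mathbb EY_{i0})_{i\in[m]}$ belongs to $L$. By the rank condition, an element of $L$ is determined by its blocks in $\mathcal R$. These blocks are observed, as are all the $\mathbb EY_{i0}$. ∎

The rank condition holds generically because $\ell p\ge r$.

If $s\ge r$, the first hypothesis also holds generically. Indeed, the observed mean differences then span $L$, and they lie in the competitor's column space, which has dimension at most $r$.

**Lemma 7.** *Let $D\ge3$, or let $D=2$ and $s\ge2$. If $\dim\ker d\Theta\le r^2$ at some point, then the fiber through a generic point is a finite union of orbits.*

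*Proof.* By the fiber dimension theorem, the fiber through a generic point has dimension at most $r^2$. Let $(T',V')$ belong to it, and let $W$ be the sum of the images of the $V_i'$.

Suppose that $r'=\dim W<r$. We may embed $W$ in $\mathbb C^r$ arbitrarily and extend $T'|_W$ arbitrarily without leaving the fiber. This gives a family of dimension

$$
rr'+s\sum_{d=1}^D\big(N_d(r)-N_d(r')\big).
$$

For $d=2$ the summand is $(r-r')(r+r'+1)/2>r(r-r')/2$, and for $d=3$ it is at least as large. The family therefore has dimension greater than $r^2$, a contradiction.

Hence $W=\mathbb C^r$, so every orbit in the fiber is free and has dimension $r^2$. Each orbit is then open and dense in a component of the fiber, and there are finitely many components. ∎

We will pass from finitely many solutions to one by adding generic measurements. This principle is familiar from algebraic compressed sensing (Breiding et al., 2023). Here each added measurement brings new unknowns, so a separate argument is needed.

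### A.2 Proof of Theorem 1(a)

**Proposition 8.** *Let $7\le p\le r$, and put $h=2\lfloor(p-1)/6\rfloor$, $p_0=3h$ and $\nu=\lceil r/p_0\rceil$. Suppose that $m\ge3\nu^D$ and that either*

$$
D\ge3\ \text{ and }\ s\binom h{D-1}\ge r,\qquad\text{or}\qquad D=2\ \text{ and }\ (\lfloor s/3\rfloor-1)h\ge r.
$$

*Then a generic $(T,V)$ is rigid.*

*Proof.* Let $V_i^\circ$ consist of the first $p_0\le p-1$ columns of $V_i$. Steps 1–4 verify the hypothesis of Lemma 7 for $(T,V^\circ)$. Step 5 uses the remaining columns.

**Step 1: interpolation spaces.** Use coordinates $(y,z)\in\mathbb C^{p_0}\times\mathbb C^{r-p_0}$. Assign each coordinate $z_k$ to a block $b(k)\in[p_0]$, so that block $\alpha$ has $n_\alpha\le\nu-1$ members. For $x\in\mathbb C^{r-p_0}$, define $A_x$ by $(A_xy)_k=x_ky_{b(k)}$.

We write exponent vectors additively, so that $\mu=2\beta+\alpha$ means $y^\mu=y_\beta^2y_\alpha$. Let $P_\mu$ be the space of polynomials in $x$ that have degree at most $\mu_\alpha$ in the variables of block $\alpha$, for every $\alpha$. Then $\dim P_\mu\le\nu^{|\mu|}$. The space $P_\alpha$ consists of the affine functions of block $\alpha$.

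For a polynomial map $S$ of degree at most $D$, we have

$$
S_j(y,A_xy)=\sum_\mu S_{j\mu}(x)\,y^\mu,\qquad S_{j\mu}\in P_\mu.
$$

Distinct monomials in $(y,z)$ give distinct monomials in $(x,y)$, so the $S_{j\mu}$ determine $S$.

Choose $x_1,\dots,x_m$ generically. Since $m\ge3\nu^D$, they have the following property.

> **(I)** No nonzero element of a sum of three spaces $P_\mu$ with $|\mu|\le D$ vanishes at all the $x_i$.

We say that a sequence $(c_i)_{i\in[m]}$ *lies in* $P_\mu$ if $c_i=f(x_i)$ for some $f\in P_\mu$.

**Step 2: a degeneration.** Split $[p_0]$ into three groups, each a copy of $[h]$. For $H\subset[h]$, let $H^t$ be its copy in group $t$. Since $p_0$ is even, we can also split $[p_0]$ into pairs $\{\beta,\beta^*\}$. Put $R(y)=\sum_{\text{pairs}}y_\beta y_{\beta^*}$.

Give the coordinates $z_k$ distinct labels $(j_k,H_k)$, where $H_k\subset[h]$ has size $D-1$. We take $j_k\in[s]$ if $D\ge3$, and $j_k\in[\lfloor s/3\rfloor-1]$ if $D=2$. By hypothesis there are enough labels. With $e_j$ the standard basis of $\mathbb C^s$, define

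$$
\begin{aligned}
D\ge3:&\quad F=e_1\Big(\sum_\beta y_\beta^D+R\Big), & M_k&=e_{j_k}\sum_{t=1}^3y^{H_k^t},\\
D=2:&\quad F=e_1\sum_\beta y_\beta^2+e_2\sum_\beta\beta\, y_\beta^2+e_3R, & M_k&=\sum_{t=1}^3e_{3j_k+t}\,y^{H_k^t}.
\end{aligned}
$$

Consider the point

$$
T=F(y)+\sum_kz_kM_k(y),\qquad V_i^\circ y=(y,\epsilon A_{x_i}y),\qquad\epsilon\ne0.
$$

Write a variation of $T$ as $S(y,z/\epsilon)$, and a variation of $V_i^\circ$ as $y\mapsto(\zeta^iy,\xi^iy)$. As $\epsilon\to0$, the differential $d\Theta$ converges in these coordinates to the linear map $\mathcal L$ whose $i$-th block is

$$
S(y,A_{x_i}y)+\sum_{\beta,\alpha}\zeta^i_{\beta\alpha}\,y_\alpha\,\partial_\beta F(y)+\sum_{k,\alpha}\xi^i_{k\alpha}\,y_\alpha M_k(y). \tag{3}
$$

By semicontinuity of rank, it suffices to prove $\dim\ker\mathcal L\le r^2$. Suppose that (3) vanishes for every $i$.

**Step 3: each sequence $\xi_{k\alpha}$ lies in $P_\alpha$.** Let $t$ be one of the two groups not containing $\alpha$, and let $y^{\mu_t}=y^{H_k^t}y_\alpha$. Let $j$ be the component of $M_k$ in which $y^{H_k^t}$ appears. We compute the coefficient of $y^{\mu_t}$ in component $j$ of (3).

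The middle sum contributes nothing. For $D\ge3$, its monomials of degree $D$ are not squarefree. For $D=2$, it occupies other components.

The last sum contributes only $\xi^i_{k\alpha}$. For $D\ge3$, the set $H_k^t$ is the only $(D-1)$-subset of $H_k^t\cup\{\alpha\}$ contained in one group. For $D=2$, the component determines the group. In both cases the label then determines $k$.

Thus $\xi^i_{k\alpha}=-S_{j\mu_t}(x_i)$. The other group $t'$ not containing $\alpha$ gives a second such formula. By (I), the two polynomials are equal. They therefore belong to $P_{\mu_t}\cap P_{\mu_{t'}}=P_\alpha$.

**Step 4: each sequence $\zeta_{\beta\alpha}$ lies in $P_\alpha$.** The sequence $\xi_{k\alpha}$ contributes only to monomials $y^\mu$ with $\mu_\alpha\ge1$, and for these $P_\alpha\subset P_\mu$. By Step 3, the coefficient of $y^\mu$ in each component of the middle sum of (3) therefore lies in $P_\mu$. It follows that

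$$
\zeta_{\beta\alpha}\text{ lies in }P_{(D-1)\beta+\alpha}. \tag{4}
$$

Indeed, for $D\ge3$ the coefficient of $y_\beta^{D-1}y_\alpha$ in the first component is $D\zeta_{\beta\alpha}$. For $D=2$ and $\alpha\neq\beta$, the first two components give the independent combinations $\zeta_{\beta\alpha}+\zeta_{\alpha\beta}$ and $\beta\zeta_{\beta\alpha}+\alpha\zeta_{\alpha\beta}$. For $D=2$ and $\alpha=\beta$, the first component gives $\zeta_{\alpha\alpha}$.

Now consider the terms coming from $R$, namely $\sum_{\beta,\alpha}\zeta_{\beta\alpha}y_\alpha y_{\beta^*}$. They are separated from the rest of the middle sum by degree or by component.

If $\beta=\alpha^*$, the coefficient of $y_\alpha^2$ shows that $\zeta_{\beta\alpha}$ lies in $P_{2\alpha}$. By (4) and (I), it lies in $P_\alpha$.

If $\beta\ne\alpha^*$, the coefficient of $y_\alpha y_{\beta^*}$ shows that $\zeta_{\beta\alpha}+\zeta_{\alpha^*\beta^*}$ lies in $P_{\alpha+\beta^*}$. By (4) and (I), we obtain a polynomial identity

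$$
f+f'=f'',\qquad f\in P_{(D-1)\beta+\alpha},\quad f'\in P_{(D-1)\alpha^*+\beta^*},\quad f''\in P_{\alpha+\beta^*},
$$

where $f$ represents $\zeta_{\beta\alpha}$. Set the variables of blocks $\alpha^*$ and $\beta^*$ to zero. This leaves $f$ unchanged, makes $f'$ constant, and sends $f''$ into $P_\alpha$. Hence $f\in P_\alpha$.

By Steps 3 and 4, the pair $(\zeta,\xi)$ ranges over a space of dimension at most $r\sum_\alpha(n_\alpha+1)=r^2$. By (3) and (I), it determines $S$. This proves $\dim\ker\mathcal L\le r^2$.

**Step 5: uniqueness.** Now let $(T,V^\circ)$ be generic. We use two further generic properties.

First, each linear map

$$
J_i:v\longmapsto\big(y\mapsto dT(V_i^\circ y)\,v\big)
$$

is injective on $\mathbb C^r$. This is an open condition. It holds at the point of Step 2 with $\epsilon=0$, because the $\partial_\beta F$ and $M_k$ are linearly independent.

Second, $T\circ g=T$ with $g\in GL_r$ implies $g=I$. The nonlinear part of $T$ generically has a finite stabilizer, by semicontinuity of stabilizer dimension. For $D\ge3$, an example is $\sum_{a=1}^rv_a^D$. For $D=2$, an example is the pair $\sum_av_a^2$, $\sum_aa\,v_a^2$. A generic linear part is fixed by no nonidentity element of this finite group.

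By Lemma 7, the fiber of $(T,V^\circ)$ consists of finitely many orbits. Fix a representative $(T',V'^\circ)$ of each, with corresponding maps $J_i'$. For a given representative, let $E_i$ be the constructible set of $v\in\mathbb C^r$ for which some $v'$ satisfies

$$
T(V_i^\circ y+\tau v)=T'(V_i'^\circ y+\tau v')\quad\text{for all }y,\tau. \tag{5}
$$

Choose column $p_0+1$ of each $V_i$ generically. Then a representative extends to a solution for the full matrices only if all its sets $E_i$ are dense.

Suppose that they are. Differentiating (5) at $\tau=0$ gives $J_iv=J_i'v'$, so $\operatorname{im}J_i\subset\operatorname{im}J_i'$. Since $J_i$ has rank $r$, the map $J_i'$ is injective with the same image. Hence $v'=g_iv$, where $g_i=(J_i')^{-1}J_i$ is invertible. By density, (5) holds with $v'=g_iv$ for every $v$.

Setting $y=0$ gives $T=T'\circ g_i$. Then (5) says that $T$ is invariant under translation by $(V_i^\circ-g_i^{-1}V_i'^\circ)y$, for every $y$. A polynomial with a period is constant in the direction of that period. Since $J_i$ is injective, the period is zero. Thus $V_i'^\circ=g_iV_i^\circ$.

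Each $g_1^{-1}g_i$ stabilizes $T$, so all the $g_i$ equal one matrix $g$. Finally, each remaining column $v$ of $V_i$ and its counterpart $v'$ satisfy (5), so $v'=gv$. The full fiber is a single orbit. ∎

*Proof of Theorem 1(a).* If $p<12D$, a large enough $C$ forces $s\ge r$, a case settled after Lemma 6.

Otherwise $h\ge p/6$, $\binom h{D-1}\ge(p/6D)^{D-1}$ and $\nu\le3r/p$. For $D=2$ we also have $s\ge C$, so $\lfloor s/3\rfloor-1\ge s/6$ once $C\ge12$. The hypotheses of Proposition 8 therefore hold for large $C$, and Lemma 6 applies. ∎

### A.3 The scalar upper bound

**Proposition 9.** *Let $p=1$, $r\ge2$ and $D\ge2$. Let $c$ be a positive integer with $cD\ge3$. If*

$$
(cD-1)\lfloor s/c\rfloor\ge r\qquad\text{and}\qquad m\ge c\binom{r+D}{D},
$$

*then a generic $(T,V)$ is rigid.*

*Proof.* Write $v_i\in\mathbb C^r$ for $V_i$. The data are the points $\Phi_T(v_i)$, where $\Phi_T=(T_{jd})_{j,d}:\mathbb C^r\to\mathbb C^{sD}$.

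**Finiteness.** Use the first $m-1$ actions. Form $\lfloor s/c\rfloor$ disjoint groups of $c$ indices $j$. In each group take $T_{jd}=\lambda_{jd}^d$, where the $cD$ linear forms $\lambda_{jd}$ sum to zero and are otherwise generic. The forms in a group are pairwise non-proportional. The forms from all groups together span the dual of $\mathbb C^r$. Choose any remaining components of $T$ arbitrarily, and choose the $v_i$ generically.

A kernel vector $(S,\dot v)$ of $d\Theta$ satisfies

$$
\lambda_{jd}(\dot v_i)=-\frac{S_{jd}}{d\,\lambda_{jd}^{d-1}}(v_i).
$$

Summing over a group shows that $\sum_{j,d}S_{jd}/(d\lambda_{jd}^{d-1})$ vanishes at $m-1$ generic points. This function belongs to a fixed space of dimension at most $c\binom{r+D}D-c\le m-1$, so it vanishes identically.

The summands can have poles only on distinct hyperplanes, so none has a pole. Each is therefore a linear form. Hence $\dot v_i=Gv_i$ for a single matrix $G$. Since $m-1\ge N_D(r)$, the vectors $\dot v_i$ determine $S$. The kernel has dimension at most $r^2$, and Lemma 7 applies.

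**Uniqueness.** Let $T$ be generic. Since $sD>r$, its forms have no common nonzero root. Thus $\Phi_T$ is a finite map onto a closed irreducible variety $\mathcal V$ of dimension $r$.

Fix $v\ne0$. For $v'$ not a multiple of $v$, the equation $\Phi_T(v')=\Phi_T(v)$ imposes $sD>r$ independent linear conditions on $T$. A generic $T$ therefore admits no such $v'$. Multiples of $v$ are distinguished by $T_{11}$. So a generic $v$ is the only point in its fiber, and $\Phi_T$ is birational. It is therefore the normalization of $\mathcal V$.

The first $m-1$ actions leave finitely many candidates $T'$ up to $GL_r$. A candidate survives the generic last action only if the closure of $\operatorname{im}\Phi_{T'}$ contains $\mathcal V$. This closure is irreducible of dimension at most $r$, so it then equals $\mathcal V$.

A dominant morphism from a normal variety factors uniquely through the normalization. Hence $\Phi_{T'}=\Phi_T\circ\varphi$ for a unique polynomial map $\varphi$. Homogeneity and uniqueness give $\varphi(\tau v)=\tau\varphi(v)$ for all $\tau\ne0$. Thus $\varphi$ is linear. It is invertible because $\dim\mathcal V=r$. Finally, $\Phi_T(\varphi v_i')=\Phi_T(v_i)$ implies $\varphi v_i'=v_i$ for every $i$. ∎

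### A.4 Lower bounds and proof of Theorem 3

Let $\rho_d$ be the generic rank of the restriction map $f\mapsto(f\circ V_i)_{i\in[m]}$ on forms of degree $d$.

**Proposition 10.** *A design is not generically identifiable if, for some $1\le m_1\le m-\ell$,*

$$
m_1pr>s\sum_{d\ge1}\min\{m_1N_d(p),\ mN_d(p)-\rho_d\}. \tag{6}
$$

*Proof.* Fix any order $D'$ and any proposed exceptional polynomial. We may increase $D'$ so that it is even. We construct a model that avoids the zero set and is not identified.

**A family of models.** Let $X_0$ have the standard Gaussian density $\phi$ on $\mathbb R^r$. For $j\in[s]$, take a polynomial $Q_j(v)=\sum_{1\le|\gamma|\le D'}Q_{j\gamma}v^\gamma$, and give $X_j$ the density

$$
\Big(1+\sum_\gamma Q_{j\gamma}\mathrm{He}_\gamma(x)\Big)\phi(x),
$$

where $\mathrm{He}_\gamma$ are the Hermite polynomials. This is a probability density for a nonempty open set of $Q$, since it suffices that the bracket be close to the normalized polynomial $(1+|x|^2)^{D'/2}$.

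The moment generating function of $X_j$ is $(1+Q_j(v))e^{|v|^2/2}$. So the $j$-th component of $T$ is the Taylor polynomial of degree $D'$ of $\log(1+Q_j)$. The map $Q\mapsto T$ is polynomial with a polynomial inverse. A generic $(Q,V)$ therefore avoids the exceptional set.

Take $\eta_i\sim\mathcal N(0,\tau I-U_iU_i^\top)$ for a large fixed $\tau$. With $Q_0=0$, every anchor context satisfies

$$
\mathbb E\,e^{y^\top Y_{ij}}=\big(1+Q_j(V_iy)\big)\,e^{\tau|y|^2/2}.
$$

Hence the entire anchor laws depend only on $\Psi=(Q\circ V_i)_{i\in[m]}$.

**A deformation.** Choose a set $M$ of $m_1$ actions outside $\mathcal R$. Regard $\Psi$ as a function of $Q$ and $V_M=(V_i)_{i\in M}$, holding the other loadings fixed. At a generic point, $\Psi$ has locally constant rank and the restriction maps have ranks $\rho_d$.

For each $(j,d)$, a variation $\dot V_M$ changes $(Q_{jd}\circ V_i)_i$ by a tuple supported on $M$. Such tuples form a space of dimension $m_1N_d(p)$. The change can be cancelled by varying $Q_{jd}$ exactly when it belongs to the image of the restriction map, which has codimension $mN_d(p)-\rho_d$.

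The total number of linear conditions on $\dot V_M$ is thus at most the right side of (6). So $\ker d\Psi$ contains a vector with $\dot V_M\ne0$. By the constant rank theorem, there is a nearby real point $(Q',V')$ with the same $\Psi$ and with $U_i'\ne U_i$ for some $i\in M$.

In every non-anchor context of both models, take $X_j\sim\mathcal N(w,I)$, where $(U_i'-U_i)w\ne0$. The anchor laws agree because $\Psi$ agrees. The probe laws agree because the probe actions are unchanged. The missing means $U_iw$ and $U_i'w$ differ. ∎

Both models in this proof come from Gaussian linear SCMs on the same graph. Take $r$ root nodes with law $\mathcal N(0,2I)$ as parents of the measured nodes. Further root nodes, targeted by every action, supply the correlated part of $\eta_i$. Each context density above has a bounded ratio to the density of $\mathcal N(0,2I)$. One more independent root node can therefore define disjoint context events by rejection sampling.

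*Proof of Theorem 1(b).* Let $n=\lfloor r/p\rfloor$. If $C\ge2^DD!$, then $m\le N_D(n)$. Embed $\mathbb R^p\otimes\mathbb R^n$ in $\mathbb R^r$, and take $V_iy=y\otimes x_i$ for generic $x_i\in\mathbb R^n$.

Every product $y^\mu x^\gamma$ with $|\mu|=|\gamma|=d$ is a monomial in the entries of $y\otimes x$. For $d\ge D$, forms of degree $d$ in $x$ take arbitrary values at the $m$ points $x_i$. Hence $\rho_d=mN_d(p)$ for all $d\ge D$.

With $m_1=1$, the right side of (6) is at most $s(D-1)p^{D-1}<pr$. This proves (b). If $s=0$, then (6) holds for every $m$, which proves the last statement of the theorem. ∎

*Proof of Theorem 3.* For $p=1$ we have $\ell=r$ and $\rho_d=\min\{m,N_d(r)\}$. Taking $m_1=m-r$, identifiability fails whenever

$$
r(m-r)>s\sum_{d\ge1}(m-N_d(r))_+. \tag{7}
$$

(a) The upper bound is Proposition 9 with $c=1$ and $D=r+1$, followed by Lemma 6.

For the lower bound, put $b_r=\binom{2r+1}r$. The hypothesis says $m\le\frac r{r+2}b_r=N_{r+2}(r)$, so at most $r+1$ terms of (7) are positive. Each term is at most $m-r$, strictly so for $d\ge2$. Hence (7) holds if at most $r$ terms are positive.

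Otherwise the sum equals $(r+1)m-b_r+1$, and (7) becomes $m\le b_r-r^2-2$. This follows from $2b_r/(r+2)\ge r^2+2$. The latter inequality holds at $r=3$. With each increment of $r$, its left side at least triples and its right side less than doubles.

(b) Let $D=\lfloor\alpha\rfloor$. For large $r$ we have $N_{D+1}(r)>m$, so the sum in (7) is at most $Dm$. Identifiability therefore requires $s\ge(1-r/m)\,r/D$.

Conversely, $s=r$ suffices if $D=1$. If $D\ge2$, apply Proposition 9 and Lemma 6 with $c=\lfloor\log r\rfloor$ and $s=c\lceil r/(cD-1)\rceil=(1+o(1))r/D$. ∎

### A.5 Proof of Theorem 4

(a) The claim is immediate if $s\ge r$, since the linear part of $T$ is then generically injective. Otherwise let $\rho=\operatorname{rank}V_i$. As in the proof of Theorem 1(a), Proposition 8 applies to a long enough list $W_1,W_2,\dots$ of generic $r\times\rho$ matrices.

If $T\circ W'=T\circ W_1$, replacing $W_1$ by $W'$ gives a point of the same orbit. The group element fixes $W_2,W_3,\dots$, whose images span $\mathbb C^r$, so $W'=W_1$.

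Thus the pairs $(T,W)$ for which $W$ is not the unique solution form a non-dense constructible set. This set is $GL_r$-invariant, and $GL_r$ acts transitively on the $r\times\rho$ matrices of rank $\rho$. So for *every* $W$ of rank $\rho$, uniqueness holds for generic $T$.

Take $W$ with the same image as $V_i$, and suppose that $T\circ V'=T\circ V_i$. For a generic $p\times\rho$ matrix $E$, we have $V_iE=Wg_0$ with $g_0\in GL_\rho$. Then $T\circ(V'Eg_0^{-1})=T\circ W$, so $V'E=V_iE$. Since such $E$ are dense, $V'=V_i$. Intersecting these generic conditions over $i\in[m]$ proves (a).

(b) We use two published results.

- A class of sets defined by an existential formula over the reals has polynomially bounded VC dimension if the formula has polynomially bounded length, degree and number of variables (Goldberg and Jerrum, 1995).
- Consider a class of VC dimension $d_0$, and draw $O\big((d_0\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ independent points. With probability at least $1-\delta$, every set in the class that contains all these points has measure at least $1-\epsilon$ (Blumer et al., 1989).

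Represent action $i$ by the point $\pi_i=(T\circ V_i,\ \mathbb EY_{ij}-\mathbb EY_{i0})$. For parameters $(T',w')$, consider the set

$$
\{(f,e):\ \exists V'\text{ with }T'\circ V'=f\text{ and }V'^\top w'=e\}.
$$

For fixed $D$, these sets form a class of VC dimension $\operatorname{poly}(r,s)$.

A competitor defines such a set, with $w'=\mathbb EX_j'-\mathbb EX_0'$. This set contains $\pi_i$ for every sampled action. With probability at least $1-\delta$, simultaneously for all competitors, it therefore contains $\pi_i$ for all but $\epsilon m$ actions.

For any such $i$, the witness $V'$ satisfies $T'\circ V'=T\circ V_i=T'\circ V_i'$. If the competitor is separating, then $V'=V_i'$. Its prediction $U_i'w'$ therefore equals $\mathbb EY_{ij}-\mathbb EY_{i0}$. ∎

### A.6 Proof of Theorem 5

We begin with a fact from linear algebra. Let $W_1,W_2\subset\mathbb R^q$ be subspaces with $\dim W_1\ge\dim W_2=e$. Then a generic symmetric bilinear form $\Sigma$ admits no nonzero $w\in W_2$ with $\Sigma(w,W_1)=0$. Likewise, a generic symmetric trilinear form $\kappa$ admits no nonzero $w\in W_2$ with $\kappa(w,W_1,W_1)=0$.

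Both conditions are Zariski open, so one example of each suffices. Take a generic linear map $\lambda:\mathbb R^q\to\mathbb R^e$. It is surjective on $W_1$ and injective on $W_2$, so $\sum_b\lambda_b^{\otimes2}$ and $\sum_b\lambda_b^{\otimes3}$ are examples.

Write $U=U_\varnothing$. It has rank $p$ because it consists of rows of $(I-B)^{-1}$. Let $\Sigma$ and $\kappa$ be the covariance and third cumulant of $X_0$.

Let $Z(a)$ be the state after action $a$. For all values of the noise terms, $(I-B)(Z(a)-Z)$ is supported on $\mathcal A_a$. So $\eta_a$ and the columns of $\Delta_a$ lie in a common subspace $L_a\subset\mathbb R^p$ of dimension at most $t$. The covariance difference is

$$
\Gamma_a=U\Sigma\Delta_a^\top+\Delta_a\Sigma U_a^\top+\operatorname{Cov}\eta_a.
$$

The first term has rank at most $t$, and the other two have range in $L_a$. Thus $\operatorname{rank}\Gamma_a\le2t$, and $\dim K\ge p-2t|\mathcal S|\ge t|\mathcal S|$.

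Suppose that $\Gamma_ay=0$. Multiplying on the left by vectors of $L_a^\perp$ gives $\Sigma(\Delta_a^\top y,\,U^\top L_a^\perp)=0$. Since $\dim U^\top L_a^\perp\ge p-t\ge t$, the fact above gives $\Delta_a^\top y=0$ for generic $\Sigma$. Then $\operatorname{Var}(y^\top\eta_a)=y^\top\Gamma_ay=0$.

It follows that column $(b,c)$ of $G_a$ equals $\Delta_aw_{bc}$, where

$$
w_{bc}=\kappa(\,\cdot\,,U^\top y_b,U^\top y_c)
$$

does not depend on $a$.

Let $W$ be the sum of the row spaces of the $\Delta_a$, $a\in\mathcal S$. Then $\dim W\le t|\mathcal S|\le\dim U^\top K$. The space $K$ does not depend on $\kappa$. So for generic $\kappa$, no nonzero vector of $W$ is orthogonal to all the $w_{bc}$. Therefore

$$
G_i=\sum_{a\in\mathcal R}\Lambda_aG_a\quad\Longleftrightarrow\quad\Delta_i=\sum_{a\in\mathcal R}\Lambda_a\Delta_a.
$$

The system on the right is solvable by hypothesis. Since $\theta_a=\Delta_a(\mathbb EX_j-\mathbb EX_0)$, every solution gives $\theta_i=\sum_{a\in\mathcal R}\Lambda_a\theta_a$. ∎
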